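# Approximating Probabilistic Horn Theories with a Bounded Number of Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that, for a fixed number of goals and a fixed finite set of priors, the independent hypotheses of a probabilistic Horn theory can be merged or fixed until only polynomially many in $1/\varepsilon$ remain, while no goal probability moves by more than $\varepsilon$. The bound depends neither on the rules nor on the original number of hypotheses. There are two main consequences.

The first is an algorithm that decides, for every distribution on $d$ atoms outside a closed set of measure zero, whether definite clauses over independent hypotheses can represent it exactly. Equivalently, it decides whether the distribution is the law of increasing functions of independent bits.

The second is that approximate non-interactive simulation from a finite source is decidable for any number of parties. For a fixed source and fixed finite output alphabets, polynomially many samples in $1/\varepsilon$ suffice. The earlier general bounds known to us are for two parties and are at least exponential.

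## 1 Introduction

In this paper we ask how many hypotheses a probabilistic Horn theory needs. Poole [1991] proposed Horn clauses over independent hypotheses as a language for probabilistic knowledge. He justified the independence by the freedom to invent a new hypothesis for every dependency, and he urged that we find out where the simplest representations fail before moving to richer ones.

The freedom to invent hypotheses is what makes failure hard to establish. To show that a distribution on three atoms cannot be represented by definite clauses, we have to exclude theories with any number of hypotheses. Particular distributions have been excluded by correlation inequalities and their equality cases [Harris, 1960; Kahn, 2022; Gladkov, 2024], but we know of no general method. The same obstacle arises in information theory, where one asks what separated parties can produce from unlimited samples of a correlated source [Witsenhausen, 1975; Ghazi *et al.*, 2016].

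We remove this obstacle by merging some hypotheses and fixing others, so that the errors of the two operations cancel. The main contributions are:

- **A dimension reduction theorem.** The mean of a function of independent fair bits, with values in the unit ball of $\mathbb R^k$, can be kept to within $\varepsilon$ while merging and fixing bits until at most $\lceil(6\sqrt{k+2}/\varepsilon)^{k+2}\rceil$ remain. An exponent linear in $k$ is necessary for these operations. A polynomial bound also holds for every other fixed prior on a finite set (section 3).

- **A description of what definite clauses can represent.** Explicit finite tests characterise the closure of the set of representable distributions. Every interior point of the closure is exactly representable, and its boundary has measure zero. Off that boundary, representability is decidable (section 4).

- **Non-interactive simulation for any number of parties.** For finite sources and targets, the least achievable error is computable. For a fixed source and fixed output alphabets, it is approached to within $\varepsilon$ with polynomially many samples (section 5).

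## 2 Probabilistic Horn Abduction

### 2.1 Schemes

A **choice** is a finite set of ground hypotheses, exactly one of which is true, together with a prior over them. A **scheme** consists of countably many disjoint choices and a set of definite clauses in which no hypothesis is an instance of a head. Different choices are independent. A ground goal holds when it follows from the clauses and the true hypotheses. This is the semantics of [Poole, 1993; Sato, 1995].

In a **definite scheme** there are no alternatives to appeal to. Each hypothesis is independently true or false, with an arbitrary prior, and the clauses can use only its truth. This is the fragment of [Poole, 1991] with no clauses for *false* and no derivable hypotheses.

In a definite scheme, goals are increasing Boolean functions of the hypotheses. Conversely, any increasing function of finitely many hypotheses is defined by writing one clause for each of its minimal explanations.

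### 2.2 Merging and fixing

Let $\pi$ be a prior on a set $\Omega$ of $q\ge2$ values, each of probability at least $\alpha>0$. Thus $q\le1/\alpha$. We call $\pi$ **fair** if it is uniform on two values.

We write $|\cdot|$ for the Euclidean norm. A function $F:\Omega^n\to\mathbb R^k$ is **bounded** if $|F(x)|\le1$ for all $x$. Its mean under independent choices is $\overline F$. We allow $n$ to be countably infinite, in which case $F$ must be measurable.

**Definition 2.1** A **minor** of $F$ with $N$ variables is a function
$$G(y_1,\dots,y_N)=F(z_1,z_2,\dots),$$
where each $z_i$ is either one of the variables $y_j$ or a constant in $\Omega$. In computing $\overline G$, the $y_j$ are independent with the same prior $\pi$.

A minor of a minor is a minor, and a minor of an increasing function is increasing.

**Example 2.2** Suppose `fault(a)`, `fault(b)`, `fault(c)` and `fault(d)` are assumable with prior 0.1. We can withdraw them as hypotheses and write

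```
assumable( cause, 0.1 ).
fault(a) <- cause.
fault(b) <- cause.
fault(c).
```

This merges the first two, fixes the third to be true and fixes the fourth to be false. The other clauses are untouched. Every minor can be obtained by adding clauses of this kind.

## 3 Reducing the Number of Hypotheses

Consider goals that depend on how many of a large number of hypotheses are true. Fixing hypotheses makes this count less variable, while merging them makes it more variable. We show that the two effects can be balanced for every function.

### 3.1 Fair hypotheses

Two fair bits are equal with probability $1/2$, and their common value is then a fair bit. Otherwise they take one of two opposite assignments. So $\overline F$ is exactly an average of the means of three smaller minors. The next lemma says that, for some pair of bits, these three means are very close.

**Lemma 3.1** *Let $\pi$ be fair and let $F:\Omega^n\to\mathbb R^k$ be bounded, with $3^{k+2}\le n<\infty$. There is a random minor $G$, with $n-1$ or $n-2$ variables, such that $\Delta=\overline G-\overline F$ satisfies*
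$$E\Delta=0,\qquad E|\Delta|^2\le52\,n^{-1-2/(k+2)}.$$

The proofs of all lemmata are in appendix A. A typical pair gives only a bound of order $1/n$, whose sum over $n$ diverges. The bound in the lemma is summable.

**Theorem 3.2** *Let $\pi$ be fair and let $F$ be a bounded function of finitely or countably many choices, with values in $\mathbb R^k$. For every integer $N\ge1$, $F$ has a minor $G$ with at most $N$ variables such that*
$$|\overline G-\overline F|\le6\sqrt{k+2}\;N^{-1/(k+2)}.$$

**Proof:** If $N<3^{k+2}$ the bound exceeds 2, and any minor with at most $N$ variables will do. So assume $N\ge3^{k+2}$.

Suppose first that $F$ has finitely many variables. We apply lemma 3.1 as long as more than $N$ remain. Let $e$ be the difference between the current mean and $\overline F$. Since
$$E|e+\Delta|^2=|e|^2+E|\Delta|^2,$$
some outcome increases $|e|^2$ by at most $E|\Delta|^2$, and we select that outcome. Each value of $n$ occurs at most once, so at the end
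$$|e|^2\le52\sum_{n>N}n^{-1-2/(k+2)}\le26(k+2)N^{-2/(k+2)}.$$

Now suppose there are infinitely many variables. The conditional mean of $F$ given $x_{n+1},x_{n+2},\dots$ tends to $\overline F$ in $L^2$, because $F$ can be approximated in $L^2$ by functions of finitely many variables. Hence we can fix all but finitely many variables with arbitrarily small error. As $\sqrt{26}<6$, there is room for this error. □

### 3.2 Arbitrary priors

For other priors we treat a group of $m$ choices together. With probability $1/m$ we merge the whole group. Otherwise we fix it to a random assignment whose frequencies are as close as possible to $\pi$. This makes the members of the group almost pairwise independent, which turns out to be enough.

Put $D=k(q-1)$.

**Lemma 3.3** *Let $F:\Omega^n\to\mathbb R^k$ be bounded, where $n$ is finite and $n\ge\max\{(2/\alpha)^{64},3^{16D}\}$. Let $m=\lceil n^{1/8}\rceil$. There is a random minor $G$, with $n-m$ or $n-m+1$ variables, such that $\Delta=\overline G-\overline F$ satisfies*
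$$4|E\Delta|+E|\Delta|^2\le200\,m\,n^{-1-1/(32D)}.$$

**Theorem 3.4** *Let $F$ be a bounded function of finitely or countably many choices with prior $\pi$, with values in $\mathbb R^k$. For every integer $N\ge(2/\alpha)^{64}$, $F$ has a minor $G$ with at most $N$ variables such that*
$$|\overline G-\overline F|\le120\sqrt D\;N^{-1/(64D)}.$$

**Proof:** We may assume $N\ge3^{16D}$, as otherwise the bound exceeds 2. Put $\gamma=1/(32D)$ and proceed as in theorem 3.2, using lemma 3.3. Since $|e|\le2$ throughout,
$$E|e+\Delta|^2\le|e|^2+4|E\Delta|+E|\Delta|^2.$$
A step from $n$ to $n'$ variables has $m\le2(n-n')$ and $n'\ge n/2$. A suitable outcome therefore increases $|e|^2$ by at most $400\int_{n'}^{n}x^{-1-\gamma}dx$. At the end,
$$|e|^2\le400\int_{N/2}^\infty x^{-1-\gamma}dx=12800\,D\,2^\gamma N^{-\gamma}<115^2\,D\,N^{-\gamma}.$$
The infinite case follows as before. □

**Corollary 3.5** *Suppose the choices of a scheme use $r$ different priors, each on at most $q$ values, and all values have probability at least $\alpha$. Given $k$ goals and $0<\varepsilon<1$, we can fix choices, and merge choices with equal priors, so that no goal probability changes by more than $\varepsilon$ and at most*
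$$r\left\lceil\max\left\{(2/\alpha)^{64},\ (120\,kqr/\varepsilon)^{64kq}\right\}\right\rceil$$
*choices remain.*

**Proof:** Choices with a single value are already fixed. Take the other priors in turn. Let $F$ be the vector of goal probabilities given the choices with the current prior, divided by $\sqrt k$. Theorem 3.4 reduces these choices while changing each goal probability by at most $\varepsilon/r$. □

### 3.3 The exponent

The linear dependence of the exponent on $k$ in theorem 3.2 cannot be improved.

**Lemma 3.6** *There is a constant $c>0$ with the following property. For all $k\ge6$ and $0<\varepsilon\le c$, there is a bounded function $F$ of fair choices, with values in $\mathbb R^k$, such that every minor $G$ with $|\overline G-\overline F|\le\varepsilon$ has at least $\frac12(c/\varepsilon)^{(k-5)/4}$ variables.*

This concerns minors of general bounded functions. We do not claim matching lower bounds for the applications that follow.

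## 4 Representing Distributions by Definite Clauses

Fix atoms $g_1,\dots,g_d$ and put $K=2^d$. We regard a distribution on $\{0,1\}^d$ as a point of the hyperplane in $\mathbb R^K$ on which the coordinates sum to one. Interior, boundary, balls and Lebesgue measure refer to this hyperplane.

Let $\mathcal R$ be the set of joint distributions of $g_1,\dots,g_d$ in finite definite schemes, and let $\mathcal C$ be its closure. The distribution given by an infinite definite scheme also lies in $\mathcal C$. Indeed, proofs are finite, so it is the limit of the distributions obtained by making all but the first $n$ hypotheses false.

**Example 4.1** Permute three objects uniformly at random, and let $g_i$ say that object $i$ stays in place. Any two increasing events of these atoms are nonnegatively correlated, as the inequality of Harris [1960] requires of members of $\mathcal R$. Nevertheless this distribution is not in $\mathcal R$ [Kahn, 2022], and is not even in $\mathcal C$ [Gladkov, 2024].

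Let $\mathcal F_N$ be the set of distributions of increasing maps $\{0,1\}^N\to\{0,1\}^d$ applied to fair bits. This is a finite subset of $\mathcal R$ that can be listed. Put
$$\varepsilon_N=6\sqrt{K+2}\;N^{-1/(K+2)}.$$

To pass from approximate to exact representation we need a way to correct small errors. Let $\sigma$ be the distribution in which the atoms are all true or all false, each with probability $1/2$.

**Lemma 4.2** *Let $\nu\in\mathcal R$, let $0<s\le1/2$, and let $\kappa$ be any distribution on $\{0,1\}^d$. Then*
$$\left(1-s-\frac{s^2}8\right)\nu+s\,\sigma+\frac{s^2}8\,\kappa \tag{1}$$
*belongs to $\mathcal R$. It can be represented by adding $K+2$ hypotheses to a scheme for $\nu$.*

Let $S(\nu,s)$ be the set of distributions (1) for which $\kappa$ has full support. It is an open simplex contained in $\mathcal R$.

**Theorem 4.3**

1. *A distribution $\mu$ belongs to $\mathcal C$ if and only if $\operatorname{dist}(\mu,\mathcal F_N)\le\varepsilon_N$ for every $N\ge1$.*
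2. *Every interior point of $\mathcal C$ belongs to $\mathcal R$. If the closed ball of radius $\rho>0$ about $\mu$ lies in $\mathcal C$, then $\mu$ is exactly representable with $N+K+2$ hypotheses whenever $\varepsilon_N<\rho^3/384$.*
3. *The boundary of $\mathcal C$ has measure zero.*
4. *There is an algorithm that, given access to arbitrarily accurate rational approximations of a distribution $\mu$, halts whenever $\mu$ is not on that boundary. When it halts, it correctly reports either that a finite definite scheme represents $\mu$, or that no definite scheme, finite or infinite, does.*

**Proof:** *Part 1.* A hypothesis with prior $a/2^b$ can be replaced by the increasing event that $b$ fair bits, read as a binary number, give at least $2^b-a$. The distribution of a finite scheme is continuous in its priors. Thus $\bigcup_n\mathcal F_n$ is dense in $\mathcal C$.

Given an increasing map $f$, let $F(x)$ be the unit vector of $\mathbb R^K$ indexed by $f(x)$. Then $\overline F$ is the distribution of $f$. Minors of $f$ are increasing and can be padded with unused variables, so theorem 3.2 gives $\operatorname{dist}(\overline F,\mathcal F_N)\le\varepsilon_N$. This inequality passes to limits. The converse holds because $\varepsilon_N\to0$.

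*An observation.* Suppose $\mu'\in\mathcal C$ has all entries at least $a>0$, that $0<s\le1/2$, and that $\varepsilon_N<as^2/8$. By part 1, choose $\nu\in\mathcal F_N$ within $\varepsilon_N$ of $\mu'$, and put
$$\kappa=\mu'+\frac8{s^2}\left(1-s-\frac{s^2}8\right)(\mu'-\nu).$$
The entries of $\kappa$ are positive and sum to one. Substituting in (1) gives
$$(1-s)\mu'+s\sigma\in S(\nu,s). \tag{2}$$

*Part 2.* The ball consists of distributions, so $\rho\le1$. Put $s=\rho/4$ and $\mu'=(\mu-s\sigma)/(1-s)$. Then
$$|\mu'-\mu|\le\frac{\sqrt2\,s}{1-s}\le\frac\rho2.$$
So the ball of radius $\rho/2$ about $\mu'$ lies in $\mathcal C$. Within this ball we can move mass $\rho/(2\sqrt2)$ from any entry to another, so every entry of $\mu'$ is at least $\rho/3$. Now apply (2) with $a=\rho/3$, and then lemma 4.2.

*Part 3.* If $\mu'\in\mathcal C$ has full support, (2) shows that $(1-s)\mu'+s\sigma$ is interior to $\mathcal C$ for $0<s\le1/2$. Repeating the argument gives the same for all $0<s<1$. Hence each ray from $\sigma$ contains at most one boundary point of full support. The boundary is closed, so integration in polar coordinates about $\sigma$ shows that these points form a null set. The distributions without full support also form a null set.

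*Part 4.* Run two searches in parallel. The first looks for $N$ with $\operatorname{dist}(\mu,\mathcal F_N)>\varepsilon_N$. The second looks for $N$, $\nu\in\mathcal F_N$ and a rational $s\in(0,1/2]$ with $\mu\in S(\nu,s)$. Each condition consists of finitely many strict inequalities, so when true it can be verified at finite accuracy.

By part 1, the first search succeeds exactly when $\mu\notin\mathcal C$. If the second succeeds, then $\mu\in\mathcal R$. It does succeed at every interior point of $\mathcal C$, by the proof of part 2 with $\rho$ rational. □

For $d\ge2$ both answers occur on sets of positive measure. The simplices $S(\nu,s)$ are representable, and distributions with two negatively correlated atoms are not.

Part 1 also bears on correlation inequalities. An inequality about $d$ increasing events under product measures has the form $\Phi(\mu)\ge c$ for all $\mu\in\mathcal R$. The following is immediate.

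**Corollary 4.4** *If $\Phi$ is $L$-Lipschitz on distributions, then*
$$\min_{\mathcal F_N}\Phi-L\varepsilon_N\ \le\ \inf_{\mathcal R}\Phi\ \le\ \min_{\mathcal F_N}\Phi.$$
*In particular, for every polynomial $\Phi$ with rational coefficients, the best constant $c$ can be computed to any prescribed accuracy.*

## 5 Common Causes

Poole's argument for independence lets us invent whatever common cause a dependency requires. Suppose instead that the kind of common cause is given, and only the number of its instances is unlimited. We ask which dependencies can then be explained.

There are $r$ parties. A **source** is a distribution $\pi$ on a finite product $\Omega_1\times\dots\times\Omega_r$. Independent samples are drawn from it, and party $j$ sees the $j$th component of each. In a **strategy**, each party produces an output in a finite set $A_j$ from what it sees, possibly using private randomness. The parties do not communicate. The **non-interactive simulation** problem asks how close the joint output can come to a given target distribution.

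**Theorem 5.1** *Let the support of the source have $q\ge2$ points, each of probability at least $\alpha$. Put $D=(q-1)\prod_j|A_j|$, and let $0<\varepsilon<1$. For every strategy on any number of samples, there is a strategy on*
$$N=\left\lceil\max\left\{(2/\alpha)^{64},\ (60D/\varepsilon)^{64D}\right\}\right\rceil$$
*samples whose output distribution is within total variation distance $\varepsilon$ of the original. If the original strategy is deterministic, so is the new one.*

*Consequently, for any number of parties and any finite source and target with rational probabilities, the infimum of the total variation error over all strategies can be computed to any prescribed accuracy.*

**Proof:** Let $\Omega$ be the support of the source and let $k=\prod_j|A_j|$. Let $F(x)\in\mathbb R^k$ be the distribution of the joint output given the samples $x$. This is a bounded function.

Every minor of $F$ is again a strategy. Where a sample is fixed, each party uses its own component of the constant. Where samples are merged, each party uses its component of one sample several times. Neither operation introduces private randomness.

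Total variation distance is at most $\sqrt k/2$ times Euclidean distance, and $k\le D$. Theorem 3.4 therefore gives an error of at most $60D\,N^{-1/(64D)}\le\varepsilon$.

For the last claim, take a finite set of rational distributions on each $A_j$ that comes within total variation distance $\varepsilon/r$ of every distribution on $A_j$. List the strategies on $N$ samples whose responses come from these sets. The least error in the list is within $2\varepsilon$ of the infimum. □

Some dependence on $\alpha$ is unavoidable. Suppose two parties see the same bit, which is 1 with probability $\alpha$. With far fewer than $1/\alpha$ samples they almost always see only zeros, so their outputs are nearly independent. With enough samples they can share an almost fair bit.

## 6 Comparison with Other Work

The closest work on representability is by Kahn [2022] and Gladkov [2024]. They study the sets that we call $\mathcal R$ and $\mathcal C$, prompted by Steif's question of whether positive association implies representability. Their results are necessary conditions that exclude example 4.1. The tests of theorem 4.3 are much less economical, but they exclude every distribution outside $\mathcal C$. Buchman and Poole [2017] take a different approach to the limits of programs without negation, and enlarge the language by allowing negative probabilities.

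For two parties, Ghazi, Kamath and Sudan [2016] proved that approximate non-interactive simulation is decidable for binary outputs. De, Mossel and Neeman [2018] extended this to all finite outputs. Ghazi, Kamath and Raghavendra [2018] reduced the number of samples to an exponential of a polynomial in $1/\varepsilon$. These proofs pass to Gaussian space, using the maximal correlation of the two-party source. Theorem 5.1 stays with the given source, which is why the number of parties causes no difficulty. Our dependence on $\varepsilon$ is polynomial, but our exponent grows with the support of the source, so the earlier bound can be better for large sources.

Rosset, Gisin and Wolfe [2018] bound the number of values of a hidden variable in a causal network by Carathéodory's theorem. That argument is free to replace the distribution of the hidden variable. Applied to a collection of hypotheses, it would destroy their independence.

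Several of our ingredients are classical. Splitting a pair of bits according to whether they agree goes back to von Neumann [1951]. We use the decomposition of Efron and Stein [1981], systematic sampling [Madow, 1949], and the method of conditional expectations. Random identification of variables is used in hardness of approximation, where the aim is to preserve influential variables [Braverman *et al.*, 2021; Brakensiek *et al.*, 2021]. What we add is the balancing of identification against fixing among variables with nearly equal first-order effects. This makes the errors summable over arbitrarily many steps.

## 7 Conclusion

This paper showed that, for fixed priors and a fixed number of goals, the number of hypotheses needed to approximate a Horn theory is polynomial in the inverse of the error. This gives a decision procedure for representability by definite clauses off a null set, and for approximate non-interactive simulation with any number of parties.

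Two questions remain open. We have not decided exact representability on the boundary of $\mathcal C$, and we do not know whether $\mathcal R=\mathcal C$. Also, our bound for the full joint distribution of $d$ atoms is doubly exponential in $d$, so the procedure is not practical. Lemma 3.6 suggests that a much better bound would have to exploit monotonicity, or use operations other than merging and fixing.

## A Proofs of Lemmata

We use the Efron–Stein decomposition $F=\sum_{S\subseteq\{1,\dots,n\}}F_S$. The term $F_S$ depends only on the variables in $S$ and has mean zero in each of them, and $F_\emptyset=\overline F$. The terms are orthogonal. With $\|F_S\|^2=E|F_S|^2$, a bounded $F$ satisfies
$$\sum_S\|F_S\|^2\le1,\qquad |F_S(x)|\le\alpha^{-|S|/2}\|F_S\|. \tag{3}$$
Moreover,
$$E[F\mid x_B]=\sum_{S\subseteq B}F_S(x_S). \tag{4}$$

We regard each first-order term $F_i$ as a function $\Omega\to\mathbb R^k$ of mean zero. Such functions form a Euclidean space of dimension $D=k(q-1)$.

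By (3), more than $n/2$ indices have $\|F_i\|\le\sqrt{2/n}$. For $0<\delta\le1$, a ball in dimension $D$ is covered by at most $(3/\delta)^D$ balls of $\delta$ times its radius. So these indices can be divided into at most $(3/\delta)^D$ **classes**, within each of which
$$\|F_i\|^2\le2/n,\qquad\|F_i-F_j\|^2\le8\delta^2/n. \tag{5}$$

### Proof of Lemma 3.1

Take $\Omega=\{-1,1\}$, so that $D=k$ and $F_S(x)=c_S\prod_{i\in S}x_i$ with $c_S\in\mathbb R^k$. Put $\delta=3n^{-1/(k+2)}\le1$. There are at most $L=n^{k/(k+2)}\le n/9$ classes, containing $h\ge n/2$ indices in all. By Cauchy–Schwarz, the number of pairs that lie in a common class is at least
$$\frac h2\left(\frac hL-1\right)\ge\frac{n^2}{16L}.$$
By (3) and (5), one of these pairs satisfies
$$|c_{ij}|^2\le16\,n^{-1-2/(k+2)},\qquad|c_i-c_j|^2\le72\,n^{-1-2/(k+2)}.$$

We choose the minor as follows. The last column comes from (4).

| Operation | Probability | $\Delta$ |
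|---|---|---|
| merge $x_i$ and $x_j$ | $1/2$ | $c_{ij}$ |
| fix $x_i=1,\ x_j=-1$ | $1/4$ | $(c_i-c_j)-c_{ij}$ |
| fix $x_i=-1,\ x_j=1$ | $1/4$ | $-(c_i-c_j)-c_{ij}$ |

Thus $E\Delta=0$ and
$$E|\Delta|^2=|c_{ij}|^2+\tfrac12|c_i-c_j|^2\le52\,n^{-1-2/(k+2)}.\qquad\square$$

### Proof of Lemma 3.3

Put $t=n^{1/32}$, $\beta=\alpha^{-2}$ and $\delta=3t^{-2/D}$. The assumptions give
$$t\ge4\beta\ge8/\alpha\ge16,\qquad\delta\le1,\qquad t^4\le m\le2t^4.$$
There are at most $t^2$ classes, so some class $A$ has size $M\ge t^{30}/2\ge m$.

*The random minor.* Divide $[0,m)$ into half-open intervals of lengths $m\pi(a)$, for $a\in\Omega$. Choose $u$ uniformly in $[0,1)$, and let $C_a$ count the points $u,u+1,\dots,u+m-1$ in the interval of $a$. The numbers $\xi_a=C_a-m\pi(a)$ satisfy
$$E\xi_a=0,\qquad|\xi_a|\le1,\qquad\sum_a\frac{\xi_a^2}{\pi(a)}\le\frac q\alpha\le\beta. \tag{6}$$

Independently choose a uniform $m$-element subset $B$ of $A$. Let $Z\in\Omega^B$ be a uniformly random arrangement with $C_a$ entries equal to $a$. Independently of all this, with probability $1/m$ merge the variables in $B$, and otherwise fix them to $Z$.

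Let $Y\in\Omega^B$ be $(y,\dots,y)$ in the first case, where $y$ has distribution $\pi$, and let $Y=Z$ in the second. By (4), $\Delta=\sum_{\ell\ge1}\Delta_\ell$, where $\Delta_\ell$ is
$$\sum_{S\subseteq B,\ |S|=\ell}F_S(Y_S),$$
averaged over $y$ in the first case.

*The mean of the first two terms.* Given $B$, each $Y_i$ has distribution $\pi$, so $E\Delta_1=0$. For distinct $i,j\in B$,
$$
\begin{aligned}
P(Y_i=a,Y_j=b)&=\frac{\pi(a)1_{a=b}}m+\frac{m-1}m\cdot\frac{E[C_aC_b-1_{a=b}C_a]}{m(m-1)}\\
&=\pi(a)\pi(b)+\frac{E[\xi_a\xi_b]}{m^2}.
\end{aligned}
$$
The term $F_{ij}$ has mean zero under $\pi\times\pi$. By Cauchy–Schwarz and (6),
$$\Big|\sum_{a,b}\xi_a\xi_bF_{ij}(a,b)\Big|\le\beta\|F_{ij}\|.$$
By (3), the average of $\|F_{ij}\|$ over the pairs in $A$ is at most $\binom M2^{-1/2}\le2/M$. Therefore
$$|E\Delta_2|\le\binom m2\frac\beta{m^2}\cdot\frac2M\le\frac\beta M. \tag{7}$$

*The size of the higher terms.* Put $\tau^2=m^2/(\alpha M)$. Then $\tau^2\le8t^{-22}/\alpha\le t^{-21}$. A given $\ell$-element subset of $A$ lies in $B$ with probability at most $(m/M)^\ell$. By (3) and Cauchy–Schwarz,
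$$E|\Delta_\ell|^2\le\alpha^{-\ell}\binom m\ell\,E\sum_{S\subseteq B,\,|S|=\ell}\|F_S\|^2\le\tau^{2\ell}.$$
As $\tau\le1/2$, the triangle inequality in $L^2$ gives
$$E\Big|\sum_{\ell\ge2}\Delta_\ell\Big|^2\le4\tau^4,\qquad\Big|E\sum_{\ell\ge3}\Delta_\ell\Big|\le2\tau^3. \tag{8}$$

*The size of the first term.* When we merge, $\Delta_1=0$. Otherwise $\Delta_1=\sum_{i\in B}F_i(Z_i)$. Condition on $B$, let $\phi$ be the average of the $F_i$ over $B$, and put $\psi_i=F_i-\phi$. Then $\sum_i\psi_i=0$, and by (5) we have $\|\phi\|^2\le2/n$ and $\|\psi_i\|^2\le8\delta^2/n$.

Since $\phi$ has mean zero, (6) gives
$$\Big|\sum_i\phi(Z_i)\Big|^2=\Big|\sum_a\xi_a\phi(a)\Big|^2\le\frac{2\beta}n.$$
The entries of $Z$ are exchangeable, and each has distribution $\pi$. Let $Z',Z''$ be two distinct entries. Using $\sum_{j\ne i}\psi_j=-\psi_i$,
$$E\Big|\sum_i\psi_i(Z_i)\Big|^2=\sum_i\|\psi_i\|^2-\sum_iE\langle\psi_i(Z'),\psi_i(Z'')\rangle\le\frac{16m\delta^2}n.$$
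Hence
$$E|\Delta_1|^2\le\frac{4\beta}n+\frac{32m\delta^2}n. \tag{9}$$

*Combining the estimates.* From (7), (8) and (9),
$$|E\Delta|\le\frac\beta M+2\tau^3\le t^{-29},$$
$$E|\Delta|^2\le\frac{8\beta}n+8\tau^4+\frac{64m\delta^2}n\le t^{-29}+\frac{64m\delta^2}n.$$
Now $t^{-29}\le(m/n)t^{-1}$ and $64\delta^2\le64\delta=192\,t^{-2/D}$. So
$$4|E\Delta|+E|\Delta|^2\le197\,\frac mn\,t^{-1/D}\le200\,m\,n^{-1-1/(32D)}.\qquad\square$$

### Proof of Lemma 3.6

Put $R=(2\varepsilon)^{-1/4}$ and $\delta=C/R$, where $C$ is a large absolute constant. By taking $c$ small we may assume that $R$ is large and $\delta\le1$. The constants implied by $O(\cdot)$ below depend on neither $C$ nor $k$.

Let $u_1,\dots,u_n$ be a maximal set of unit vectors in $\mathbb R^{k-4}$ at mutual distance at least $\delta$. The balls of radius $\delta$ about them cover the sphere. Projecting onto a hyperplane and comparing volumes gives $n\ge\delta^{-(k-5)}$.

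For $x\in\{-1,1\}^n$ put
$$U=\frac1{\sqrt n}\sum_ix_i,\qquad V=\frac1{\sqrt n}\sum_ix_iu_i,\qquad W=(U,V).$$
Let $\chi$ be the indicator of $|W|\le R$, and define
$$F=\frac1{2R^2}\left(W\chi,\ U^2\chi,\ |V|^2\chi,\ R^2(1-\chi)\right).$$
This is bounded and has $k$ coordinates. A minor with error at most $\varepsilon$ changes the mean of each of the four expressions in parentheses by at most $R^{-2}$.

In $F$ and in any minor, $W$ is a constant vector plus a sum of vectors with independent fair signs. Giving the constant vector a fair sign as well does not change the distribution of $|W|$. Expanding the fourth power then gives
$$E|W|^4\le3(E|W|^2)^2.$$
Originally $EW=0$ and $EU^2=E|V|^2=1$, so $P(\chi=0)\le12R^{-4}$.

Consider a minor with error at most $\varepsilon$. In it, $P(\chi=0)\le13R^{-4}\le1/24$ and $E[|W|^2\chi]\le4$. The Paley–Zygmund inequality gives
$$P\left(|W|^2\ge\tfrac12E|W|^2\right)\ge\tfrac1{12}.$$
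Together these imply $E|W|^2\le192$.

So the fourth moment of $W$ is $O(1)$ both in $F$ and in the minor. Removing $\chi$ from the first three expressions therefore changes their means by $O(R^{-2})$. In the minor, then, $|EW|=O(R^{-2})$, and both $EU^2$ and $E|V|^2$ are $1+O(R^{-2})$.

Let $B$ range over the nonempty sets of indices assigned to a common variable of the minor. Computing the variances of $U$ and $V$ gives
$$\frac1n\sum_B|B|^2=1+O(R^{-2}),\qquad\frac1n\sum_B\Big|\sum_{i\in B}u_i\Big|^2=1+O(R^{-2}).$$
On the other hand,
$$|B|^2-\Big|\sum_{i\in B}u_i\Big|^2=\sum_{\{i,j\}\subseteq B}|u_i-u_j|^2\ge\frac{\delta^2}4\left(|B|^2-1\right).$$
If the minor has at most $n/2$ variables, summing over $B$ and dividing by $n$ yields $\delta^2/16\le O(R^{-2})$. This is false for large $C$. Hence it has more than $n/2\ge\frac12(2C^4\varepsilon)^{-(k-5)/4}$ variables, and it suffices to take $c\le1/(2C^4)$. □

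### Proof of Lemma 4.2

Rename the goals in the scheme for $\nu$ as $g_1',\dots,g_d'$. Put $b=s/2$ and $w=1-s-s^2/8$.

Introduce $K+1$ new hypotheses, called switches. The switch $a_*$ has odds $o_*=w/b$. For each $z\in\{0,1\}^d$, the switch $a_z$ has odds $o_z=s^2\kappa(z)/(8b)$. Here odds $o$ means prior $o/(1+o)$. For every $i$, add the clauses
$$
\begin{aligned}
g_i&\leftarrow a_*\wedge g_i',\\
g_i&\leftarrow a_z&&\text{for each $z$ with $z_i=1$},\\
g_i&\leftarrow a\wedge a'&&\text{for each pair of distinct switches $a,a'$}.
\end{aligned}
$$

If no switch is true, all goals are false. If only $a_*$ is true, they have distribution $\nu$. If only $a_z$ is true, they take the value $z$. If two or more switches are true, all goals are true.

Let $\lambda=b(1+o_*)\prod_z(1+o_z)$ and $x=\sum_zo_z=s/4$. Multiplied by $\lambda$, the probabilities of these cases are $b$, $w$, $s^2\kappa(z)/8$ and
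$$b'=\lambda-b(1+o_*+x).$$
Since $\prod_z(1+o_z)\le e^x\le1+x+x^2$ and $b+w\le1$,
$$0\le b'\le bx^2+w(x+x^2)\le x+x^2\le s/2.$$
Hence $1-\lambda=s/2-b'\ge0$.

Finally, add one more hypothesis, with prior $1-\lambda$, that implies every goal. The case in which all goals are forced to be true now has total probability $s/2$, and the other cases have probabilities $s/2$, $w$ and $s^2\kappa(z)/8$. This is the distribution (1). □

## References

[Brakensiek *et al.*, 2021] J. Brakensiek, V. Guruswami and S. Sandeep. Conditional dichotomy of Boolean ordered promise CSPs. In *Proc. ICALP*, 2021.

[Braverman *et al.*, 2021] M. Braverman, S. Khot and D. Minzer. On rich 2-to-1 games. In *Proc. ITCS*, 2021.

[Buchman and Poole, 2017] D. Buchman and D. Poole. Negative probabilities in probabilistic logic programs. *International Journal of Approximate Reasoning*, 83, 2017.

[De *et al.*, 2018] A. De, E. Mossel and J. Neeman. Non interactive simulation of correlated distributions is decidable. In *Proc. SODA*, 2018.

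[Efron and Stein, 1981] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

[Ghazi *et al.*, 2016] B. Ghazi, P. Kamath and M. Sudan. Decidability of non-interactive simulation of joint distributions. In *Proc. FOCS*, 2016.

[Ghazi *et al.*, 2018] B. Ghazi, P. Kamath and P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. In *Proc. CCC*, 2018.

[Gladkov, 2024] N. Gladkov. A strong FKG inequality for multiple events. *Bulletin of the London Mathematical Society*, 56, 2024.

[Harris, 1960] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 56, 1960.

[Kahn, 2022] J. Kahn. A note on positive association. arXiv:2210.08653, 2022.

[Madow, 1949] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20, 1949.

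[Poole, 1991] D. Poole. Representing Bayesian networks within probabilistic Horn abduction. In *Proc. UAI*, 1991.

[Poole, 1993] D. Poole. Probabilistic Horn abduction and Bayesian networks. *Artificial Intelligence*, 64, 1993.

[Rosset *et al.*, 2018] D. Rosset, N. Gisin and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

[Sato, 1995] T. Sato. A statistical learning method for logic programs with distribution semantics. In *Proc. ICLP*, 1995.

[von Neumann, 1951] J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12, 1951.

[Witsenhausen, 1975] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 1975.
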